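# The Price of Greediness in Universal Spectral Sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal greedy algorithm (UGA) of Lai, Xie and Xu sparsifies a rank-one decomposition of $I_n$ one term at a time, and its squared Frobenius error after $k$ steps is at most $n^2/k$. The method of Batson, Spielman and Srivastava must know $k$ in advance, and gives spectral error $2\sqrt{n/k}$. We ask whether one sequence can satisfy both bounds at every step. For online algorithms, a class containing both methods, the answer is no, and we determine the trade-off. If the squared Frobenius error is at most $(1+\delta)n^2/k$, then the best spectral constant is $\sqrt{\ln(1/\delta)}+O(1)$. This is attained by running UGA in an explicit Orlicz norm. Even without a Frobenius requirement, no online algorithm keeps the constant $2$ at all steps. With look-ahead both obstructions disappear: every decomposition admits one sequence whose prefixes satisfy both bounds up to a factor $1+o(1)$ as $k/n\to\infty$, uniformly in $n$.

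## 1. Introduction

A spectral sparsifier of a weighted graph $G$ is a reweighted subgraph $H$ with few edges whose Laplacian satisfies $(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G$. After conjugation by $L_G^{-1/2}$ on the range of $L_G$, finding $H$ becomes a case of the following problem [2]. Given $\sum_i v_iv_i^\top=I_n$, approximate $I_n$ by a nonnegative combination of few of the terms.

We normalize the vectors. A finite set $U\subset\mathbb R^n$ of unit vectors is *isotropic* if it carries a probability measure $\mu$ with $\mathbb E_\mu uu^\top=I_n/n$. The vectors $v_i/\|v_i\|_2$ form such a set, with masses $\|v_i\|_2^2/n$. We study sequences
$$
L_0=0,\qquad L_k=\alpha_kL_{k-1}+\beta_ku_ku_k^\top\quad(\alpha_k,\beta_k\ge0),\qquad R_k=I_n-L_k. \tag{1.1}
$$
Each step adds one term and rescales the earlier ones by a common factor. Thus one list of weighted vectors encodes a sparsifier of every size.

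### 1.1. Related work

The UGA of Lai, Xie and Xu [9] has the form (1.1). It takes the vector best correlated with $R_{k-1}$ and the coefficients that minimize $\|R_k\|_F$. For unit vectors, the proof of their Theorem 2.8 gives $\|R_k\|_F^2\le n^2/(n+k)$ at every step. Their spectral guarantee for graphs assumes in addition that the residual is flat, in the sense that $\|R_k\|_2$ has order $\|R_k\|_F/\sqrt n$ [9, Theorem 3.13 and Remark 3.14].

For a prescribed $k$, the barrier method of Batson, Spielman and Srivastava [2] gives $\|R_k\|_2\le2\sqrt{n/k}$; see also [1]. This implies only $\|R_k\|_F^2\le4n^2/k$. The spectral–Frobenius variant in [4] controls a linear function of the weights, rather than $\|R_k\|_F$. Srivastava and Trevisan [11] observed that the barrier method still works when an adversary changes the isotropic set at each step. They proved that its constant is optimal in that model.

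Restarting the barrier method at geometrically growing horizons gives a bound for all $k$, with worse constants. Ivanov [8] obtains such a bound with equal weights and summands of any rank, at the cost of a logarithm. The bounds of Wang, Lau and Zhou [13] have sharp leading constants, but their error terms depend on the dimension. A gap between known and unknown horizons also occurs in prediction with two experts [7].

**Table 1.** Guarantees for large $k/n$.

| Method | $k\lVert R_k\rVert_F^2/n^2$ | $\sqrt{k/n}\,\lVert R_k\rVert_2$ | Steps | Online |
|---|---|---|---|---|
| UGA [9] | $1$ | $\sqrt n$ | all | yes |
| Barrier method [2] | $4$ | $2$ | one | yes |
| Ivanov [8] | $O(\log n)$ | $O(\sqrt{\log n})$ | all $k\gtrsim n\log n$ | yes |
| Theorem 2.1 | $1+\delta$ | $\sqrt{\ln(1/\delta)}+9$ | all | yes |
| Theorem 4.1 | $1+o(1)$ | $2+o(1)$ | all | no |

### 1.2. Motivation and contribution

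The flatness assumption in [9] suggests a question. *Can the selection rule of UGA be changed to enforce a dimension-free spectral bound, while keeping its Frobenius rate and its independence of the target accuracy? What does this cost?*

We use the model of [11]. In round $k$, an *online algorithm* is shown an isotropic set $U_k$, which may depend on the past. It then chooses $u_k\in U_k$ and the coefficients in (1.1). Every greedy analysis that uses only the isotropy of the available vectors at each step is valid in this model. This includes the analyses of UGA and of the barrier method.

For $0<\delta\le\infty$, let $c(\delta)$ be the infimum of the numbers $c$ with the following property. There is a $T$ such that, in every dimension $n$, some online algorithm guarantees
$$
\|R_k\|_F^2\le(1+\delta)\frac{n^2}{k}\qquad\text{and}\qquad\|R_k\|_2\le c\sqrt{\frac nk} \tag{1.2}
$$
for all $k\ge Tn$. No negative $\delta$ is possible (Remark 3.6). We prove three results.

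1. **The online trade-off** (Theorems 2.1 and 3.1). As $\delta\to0$,
$$
\sqrt{\ln(1/\delta)}-o(1)\ \le\ c(\delta)\ \le\ \sqrt{\ln(1/\delta)}+9 .
$$
The upper bound is attained by UGA in a different norm. The lower bound holds even if (1.2) is required at only one step, known in advance.

2. **Universality has a price online** (Theorem 3.5). We have $c(\infty)>2$.

3. **There is no price with look-ahead** (Theorem 4.1). Every fixed isotropic set admits one sequence (1.1) satisfying (1.2) with $\delta\to0$ and $c\to2$ as $k/n\to\infty$. The rates are independent of $n$ and of the set.

Srivastava and Trevisan raised the possibility that the online vector problem is strictly harder than the offline one. These results show that it is, once all steps or both norms are considered. Theorem 4.1 is an existence result, and we make no claims about running time.

### 1.3. Notation and organization

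We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a measure $\nu$, put $\nu(f)=\int f\,d\nu$. The divided difference of $f$ is $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$. Auxiliary symbols are local to each section.

Section 2 presents and analyzes the algorithm. Section 3 proves the lower bounds. Section 4 treats a fixed isotropic set and returns to graphs.

## 2. The Orlicz UGA algorithm for isotropic sets

Fix $0<\delta\le1$ and put $c=\sqrt{\ln(1/\delta)}+8$, $\gamma=1-1/c$ and $\kappa=4c^4$. For $|x|<c$ let
$$
b(x)=\frac1{e^{\gamma(c^2-x^2)}-1},\qquad F(x)=x^2+\frac\kappa\gamma\,b(x),
$$
and let $F=\infty$ elsewhere. The function $F$ is even and convex, and $F(0)\le F(1/2)\le1/2$. Hence
$$
N(R)=\inf\{s>0:\operatorname{Tr}F(R/s)\le n\}
$$
is a norm on symmetric matrices. It satisfies
$$
\|R\|_F^2\le nN(R)^2,\qquad\|R\|_2\le cN(R),\qquad N(I_n)\le2. \tag{2.1}
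$$

> **Algorithm 1** (Orlicz UGA)
>
> **Input:** isotropic sets $U_1,U_2,\dots$, possibly all equal.
>
> 1. Set $L_0=0$ and $k=1$.
> 2. Choose $u_k\in U_k$ and $\alpha_k,\beta_k\ge0$ minimizing $N(I_n-\alpha_kL_{k-1}-\beta_ku_ku_k^\top)$.
> 3. Define $L_k$ by (1.1), increase $k$ and return to Step 2.
>
> **Output:** the current $L_k$, at any time.

This is a greedy algorithm with free relaxation in the sense of Temlyakov [12]. The poles of $F$ act as the barriers of [2], from which we also take the idea of a step length depending on the vector. Reis and Song [10] combine a pole with a Gaussian profile in a different problem.

**Theorem 2.1.** *There is $T=T(\delta)$ such that, for every $n$, every adversary and every $k\ge Tn$, Algorithm 1 satisfies*
$$
\|R_k\|_F^2\le(1+\delta)\frac{n^2}k,\qquad\|R_k\|_2\le\Big(\sqrt{\ln(1/\delta)}+9\Big)\sqrt{\frac nk}.
$$

In this section, implied constants depend only on $c$. We use the functions
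$$
a=b(1+b),\qquad g=\tfrac12F'=x(1+\kappa a),\qquad P=1+\kappa(1+\gamma x^2)a,\qquad B=1+4c^2b,
$$
and the number $\eta=128c^4e^{-c^2+5c}$. By the choice of $c$, we have $\eta\le10^{-4}\delta$ and $c\eta\le10^{-3}$.

### 2.1. Curvature of the norm

The first lemma bounds the second-order effect of a rank-one step. The bound is a product of two averages, plus a multiple of the first-order effect.

**Lemma 2.2.** *Every finitely supported probability measure $\nu$ on $(-c,c)$ satisfies*
$$
\iint g[x,y]\,d\nu(x)\,d\nu(y)\le\nu(P)\nu(B)+\gamma\,\nu(g)\nu(x).
$$

*Proof.* Put $z=e^{\gamma(x^2-c^2)}$, so that $b=z/(1-z)$, and write arguments as subscripts. By continuity, it suffices to prove the pointwise bounds below when $x^2\ne y^2$. Convexity of the exponential gives $(z_x-z_y)/(x^2-y^2)\le\gamma(z_x+z_y)/2$. Also
$$
b_x-b_y=(z_x-z_y)(1+b_x)(1+b_y),\qquad a_x-a_y=(b_x-b_y)(1+b_x+b_y).
$$
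Therefore
$$
\frac{a_x-a_y}{x^2-y^2}\le\frac\gamma2(b_x+b_y+2b_xb_y)(1+b_x+b_y)=\frac\gamma2\big(a_x(1+2b_y)+a_y(1+2b_x)\big).
$$
Insert this into the identity
$$
g[x,y]=1+\kappa\,\frac{a_x+a_y}2+\kappa\,\frac{(x+y)^2}2\cdot\frac{a_x-a_y}{x^2-y^2}.
$$
By symmetry and $(x+y)^2\le4c^2$, the double integral is at most
$$
1+\kappa\nu(a)+\kappa\gamma\Big(\tfrac12\nu(x^2a)+\nu(xa)\nu(x)+\tfrac12\nu(a)\nu(x^2)\Big)+4c^2\kappa\,\nu(a)\nu(b).
$$
Since $a$ increases with $x^2$, we have $\nu(a)\nu(x^2)\le\nu(x^2a)$. Finally, use $\kappa\nu(xa)\nu(x)=\nu(g)\nu(x)-\nu(x)^2$ and $\kappa\nu(a)\le\nu(P)$. ∎

**Lemma 2.3.** *Let $\nu$ be as above, with $\nu(F)=1$, and put $D=\nu(xg)$. Then $D\ge1/4$, $\nu(B)\le1+c^{-2}$ and $\nu(P)\nu(B)\le(1+\eta)D$.*

*Proof.* Convexity gives $2D\ge\nu(F)-F(0)\ge1/2$. Since $\kappa\nu(b)\le1$, we have $\nu(B)=1+c^{-2}\kappa\nu(b)\le1+c^{-2}$. Thus
$$
\nu(P)\nu(B)\le1+c^{-2}\kappa\nu(b)+(1+c^{-2})\kappa\,\nu\big((1+\gamma x^2)a\big).
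$$
Replace the first term by $\nu(x^2)+\kappa\nu(b)/\gamma$, and use $b\le a$ and $x^2\le c^2$. This gives
$$
\nu(P)\nu(B)\le\nu(x^2)+\kappa\,\nu\big((\gamma x^2+4)a\big)=D+\kappa\,\nu\big((4-x^2/c)a\big).
$$
The last integrand is positive only for $x^2<4c$, and there $a\le2e^{-c^2+5c}$. So the last term is at most $\eta/4\le\eta D$. ∎

Let $X$ have eigenvalues $x_i$ and orthonormal eigenvectors $e_i$. Put
$$
\nu_u=\sum_i\langle u,e_i\rangle^2\delta_{x_i},\qquad\bar\nu=\frac1n\sum_i\delta_{x_i},\qquad D=\bar\nu(xg).
$$
Isotropy gives $\mathbb E_\mu\nu_u=\bar\nu$. The next lemma controls a finite step uniformly in $n$.

**Lemma 2.4.** *Let $\operatorname{Tr}F(X)=n$, and let $\sigma>0$ be small enough in terms of $c$. Let $u$ be a unit vector, and suppose $0\le\xi\le2\sigma/\nu_u(B)$ and $0\le\theta\le\sigma/n$. Then $X'=X-\xi uu^\top$ satisfies*
$$
\operatorname{Tr}F(X')\le n-2\xi\nu_u(g)+\gamma\xi^2\nu_u(g)\nu_u(x)+(1+O(\sigma))\,\xi^2\nu_u(P)\nu_u(B), \tag{2.2}
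$$
$$
\operatorname{Tr}F((1+\theta)X')\le\operatorname{Tr}F(X')+(1+O(\sigma))\,2\theta nD. \tag{2.3}
$$

*Proof.* On $(-c,c)$, the functions $F$ and $B$ are comparable to $(c-|x|)^{-1}$, and $P$ is comparable to $(c-|x|)^{-2}$. Hence $\xi u^\top(cI\pm X)^{-1}u=O(\sigma)$, which means $\xi uu^\top\preceq O(\sigma)(cI\pm X)$. Moreover, $\operatorname{Tr}F(X)=n$ gives $1/n=O(c-\|X\|_2)$.

It follows that $cI\pm(1+\theta)X'$ lies between $(1-O(\sigma))(cI\pm X)$ and $(1+O(\sigma))(cI\pm X)$. So the ordered eigenvalues of $(1+\theta)X'$ differ from those of $X$ by $O(\sigma)(c-|x_i|)$. Since $(xg)'=O((c-|x|)^{-3})$, we obtain
$$
\operatorname{Tr}\,(xg)\big((1+\theta)X'\big)=nD+O(\sigma)\,n\bar\nu(P)=(1+O(\sigma))\,nD,
$$
where the last step uses Lemma 2.3. The derivative of $\operatorname{Tr}F((1+\theta)X')$ in $\theta$ is $2/(1+\theta)$ times this quantity. Integration proves (2.3).

For $\phi(x)=(\zeta-x)^{-1}$, the Sherman–Morrison formula gives
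$$
\operatorname{Tr}\phi(X')-\operatorname{Tr}\phi(X)=-\frac{\xi\nu_u(\phi^2)}{1+\xi\nu_u(\phi)}.
$$
If $|\phi|=O(B)$ and $|\phi|^2=O(P)$, the right side equals
$$
-\xi\nu_u(\phi')+\frac{\xi^2}2\iint\phi'[x,y]\,d\nu_u\,d\nu_u+O(\sigma)\,\xi^2\nu_u(P)\nu_u(B).
$$
Near $[-c,c]$, the function $F$ is meromorphic with only two simple poles, at $\pm c$. It is therefore a linear combination of the functions $\phi$ with $\zeta=\pm c$, plus a Cauchy integral of such functions over a fixed contour around $[-c,c]$. So the same expansion holds for $F$. Lemma 2.2 now gives (2.2). ∎

### 2.2. Convergence of Algorithm 1

*Proof of Theorem 2.1.* Let $s=N(R_{k-1})$. These norms do not increase, so $s\le2$, and we may assume $s>0$. Put $X=R_{k-1}/s$, so that $\operatorname{Tr}F(X)=n$.

We have $\operatorname{Tr}(g(X)L_{k-1})=0$. Otherwise a slight rescaling of $L_{k-1}$ would lower the norm of the residual, contrary to Step 2. This is the analogue of the orthogonality in [9, Lemma 2.4]. As $L_{k-1}=I-sX$, it says that
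$$
\bar\nu(g)=sD .
$$

Let $\sigma=\min(s,\sigma_0)$, where $\sigma_0$ is a small constant depending on $c$. For $u\in U_k$ put
$$
\xi_u=\frac{\sigma\bar\nu(B)}{\nu_u(B)},\qquad\tilde\xi_u=\xi_u\Big(1-\frac\gamma2\xi_u\nu_u(x)\Big),\qquad\Delta_u=n-\operatorname{Tr}F(X-\xi_uuu^\top).
$$
Then $\tilde\xi_u=(1+O(\sigma))\xi_u$, so $\mathbb E_\mu[1/\tilde\xi_u]=(1+O(\sigma))/\sigma$. By (2.2),
$$
\Delta_u/\tilde\xi_u\ge2\nu_u(g)-(1+O(\sigma))\,\sigma\bar\nu(B)\nu_u(P).
$$
Averaging, and using Lemma 2.3 and $\sigma\le s$, gives $\mathbb E_\mu[\Delta_u/\tilde\xi_u]\ge(1-\eta-O(\sigma))sD$. Hence some $u\in U_k$ has
$$
\Delta_u\ge(1-\eta-O(\sigma))\,s\sigma D .
$$

Take $\theta=(1-2\eta)s\sigma/(2n)\le\sigma/n$. For small $\sigma_0$, (2.3) shows that $N(X-\xi_uuu^\top)\le1/(1+\theta)$. The choice $\alpha_k=1$, $\beta_k=s\xi_u$ is available in Step 2. Therefore
$$
N(R_k)^{-2}\ge s^{-2}(1+2\theta)=s^{-2}+\frac{1-2\eta}n\cdot\frac\sigma s .
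$$
While $s>\sigma_0$, the increment is at least $\sigma_0/(4n)$, so there are $O(n)$ such steps. Afterwards $\sigma=s$. Thus $N(R_k)^{-2}\ge(1-2\eta)k/n-O(1)$, and $N(R_k)^2\le(1+3\eta)n/k$ once $k/n$ is large enough. Now apply (2.1), together with $3\eta\le\delta$ and $c\sqrt{1+3\eta}\le c+1$. ∎

## 3. Lower bounds for online algorithms

For $c\ge2$ put $\delta_c=c^{-4}e^{-c^2-14}$.

**Theorem 3.1.** *For every $c\ge2$ there are $n_1$ and $T_1$ with the following property. In every dimension $n\ge n_1$ there is an adversary against which (1.2) with $\delta=\delta_c$ fails at every step $k\ge T_1n$, whatever the algorithm does.*

Solving $\delta=\delta_c$ for $c$ gives $c(\delta)\ge\sqrt{\ln(1/\delta)}-o(1)$.

The adversary offers vectors that weigh opposite ends of the spectrum equally, so no choice repairs the spectrum to first order. The guiding picture is that the second-order effect spreads the eigenvalues like the modulus of a planar Brownian motion, whose tail is $e^{-c^2}$. Suppressing this tail requires unequal weights, and these increase the Frobenius error.

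### 3.1. The band adversary

Let $n=2d^2$ and $\bar i=n+1-i$. For a symmetric matrix $X$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, define
$$
r_i(X)=\frac{\lambda_i-\lambda_{\bar i}}2,\qquad\rho_i(X)=r_i(X)+\frac{n+1-2i}{nd}.
$$
Then $\rho_{\bar i}=-\rho_i$ and $|\rho_i-r_i|<1/d$. For $i<j$ we have $\rho_i-\rho_j\ge r_i-r_j+2/(nd)$. Also $\sum_ir_i(X)^2\le\|X-tI\|_F^2$ for every real $t$.

A unit vector $u$ is *balanced* for $X$ if its coordinates in some ordered orthonormal eigenbasis satisfy $u(i)^2=u(\bar i)^2$ for all $i$.

For $1\le b\le d$, the *band* $\mathcal I_b$ consists of the indices $(b-1)d<i\le bd$ and their mirror images $\bar i$. In round $k$, the *band adversary* takes an ordered eigenbasis $(e_i)$ of $L_{k-1}$ and offers all vectors
$$
(2d)^{-1/2}\sum_{i\in\mathcal I_b}\pm e_i,\qquad1\le b\le d .
$$
They form an isotropic set, and they are balanced for every nonnegative multiple of $L_{k-1}$. This refines the adversary of [11], whose vectors are spread evenly over the whole eigenbasis.

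**Lemma 3.2.** *Let $u$ be balanced for $X$, and let $X'=X+hw\,uu^\top$ with $0<h\le1$ and $w\ge0$. Let $F$ be smooth, even and convex on $\mathbb R$. Write $\rho_i=\rho_i(X)$ and*
$$
Q=\sum_{i<j}u(i)^2u(j)^2F'[\rho_i,\rho_j].
$$
*Then, for every $\omega\ge0$,*
$$
\sum_iF(\rho_i(X'))-\sum_iF(\rho_i)\ge h^2(2w\omega-\omega^2)Q-O(h^3(1+w)).
$$
*The implied constant depends only on $n$ and on upper bounds for $\omega$, $r_1(X)$ and $F'(\rho_1)$.*

*Proof.* Work in the given eigenbasis, and subtract a multiple of $I$ so that $\|X\|_2=r_1(X)$. The numbers $g_i=F'(\rho_i)$ are nonincreasing, and $g_{\bar i}=-g_i$. By convexity, the left side is at least $\sum_ig_i(\lambda_i(X')-\lambda_i(X))$.

Let $E=\operatorname{diag}(g_i)$, and let $\Omega$ be the skew-symmetric matrix with entries $\Omega_{ij}=\omega u(i)u(j)/(\rho_j-\rho_i)$ for $i\ne j$. Ky Fan's trace inequality gives
$$
\sum_ig_i\lambda_i(X')\ge\operatorname{Tr}\big(e^{h\Omega}Ee^{-h\Omega}X'\big).
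$$
Expand in $h$. The first-order terms vanish, because $u^\top Eu=0$ and the commutator $[\Omega,E]$ has zero diagonal. Since $u^\top[\Omega,E]u=2\omega Q$, the right side equals
$$
\operatorname{Tr}(EX)+2h^2w\omega Q-h^2\sum_{i<j}\Omega_{ij}^2(g_i-g_j)(\lambda_i-\lambda_j)+O(h^3(1+w)).
$$
The map $(i,j)\mapsto(\bar j,\bar i)$ preserves $\Omega_{ij}^2(g_i-g_j)$. We may thus replace $\lambda_i-\lambda_j$ in the sum by $r_i-r_j$, which is at most $\rho_i-\rho_j$. Hence the sum is at most $\omega^2Q$. ∎

**Lemma 3.3.** *Let $X_0=0$ and $X_k=X_{k-1}+hw_ku_ku_k^\top$ for $k\le K$, where $w_k\ge0$ and $u_k$ is balanced for $X_{k-1}$. Suppose that $r_1(X_K)\le C$. Then $r_1(X_k)\le C$ and $w_k\le4C/h$ for all $k$, and each sequence $(r_i(X_k))_k$ has total variation at most $2nC$.*

*If each $u_k$ is offered by the band adversary, from band $b_k$, then for all $b$ and $k$,*
$$
\sum_{l\le k}w_l\Big(\mathbf 1_{\{b_l=b\}}-\frac1d\Big)=O(nC/h). \tag{3.1}
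$$

*Proof.* Let $S_j^+$ and $S_j^-$ be the sums of the $j$ largest and the $j$ smallest eigenvalues. By their variational characterizations and balance, step $k$ increases $S_j^+$ by at least $hw_k\sum_{i\le j}u_k(i)^2$, and $S_j^-$ by at most the same amount. So $\sum_{i\le j}r_i=(S_j^+-S_j^-)/2$ is nondecreasing in $k$. This gives the bounds on $r_1$ and on the variation. Subadditivity of $\lambda_1-\lambda_n$ gives $hw_k\le4C$.

For $j=bd$, the same comparison yields
$$
S_j^-(X_k)\le\frac h2\sum_{l\le k}w_l\mathbf 1_{\{b_l\le b\}}\le S_j^+(X_k).
$$
Both outer terms are within $2jC$ of $\frac jn\operatorname{Tr}X_k=\frac{bh}{2d}\sum_{l\le k}w_l$. Taking differences in $b$ proves (3.1). ∎

### 3.2. The trade-off between the two norms

**Lemma 3.4.** *Let $c\ge2$. Let $d$ be large in terms of $c$, and $T$ large in terms of $c$ and $d$. Suppose that $\|R_K\|_2\le c/\sqrt T$ after $K\le3Tn$ rounds against the band adversary. Then*
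$$
\frac Tn\sum_ir_i(L_K)^2+\frac K{Tn}\ge2+2\delta_c .
$$

*Proof.* Constants in $O(\cdot)$ may depend on $c$ and $d$, while those in $O_c(\cdot)$ depend only on $c$.

Unroll (1.1) to write $TL_K=\sum_{k\le K}w_ku_ku_k^\top$. Put
$$
h=T^{-1/2},\qquad X_k=h\sum_{l\le k}w_lu_lu_l^\top,\qquad W=\sum_{k\le K}w_k,\qquad\tau_k=\frac1W\sum_{l\le k}w_l.
$$
Each $X_k$ is a nonnegative multiple of $L_k$, and $X_K=\sqrt TL_K$. So Lemma 3.3 applies with $C=c$. Taking traces gives $W=Tn(1+O(h))$.

*The potential.* Choose a smooth $\chi$ that vanishes on $(-\infty,c+1/c]$, with $0\le\chi''\le2$ everywhere and $\chi''=2$ on $[c+2/c,\infty)$. Let $\epsilon=c^{-2}$, and let $Z$ be a standard complex Gaussian, so that $\mathbb P(|Z|^2>t)=e^{-t}$. For $\tau\in[0,1]$ and real $x$, define
$$
f_\tau(x)=\mathbb E\,\chi\Big(\big|x+\sqrt{(1-\epsilon)(1-\tau)}\,Z\big|\Big),\qquad q_\tau(x)=\frac14\Big(f_\tau''(x)+\frac{f_\tau'(x)}x\Big).
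$$
The function $f$ is smooth in $(\tau,x)$, and even and convex in $x$. The planar Laplacian of $\chi(|\cdot|)$ lies in $[0,4]$, so the heat equation gives
$$
0\le q_\tau\le1,\qquad\partial_\tau f_\tau=-(1-\epsilon)q_\tau .
$$
Moreover,
$$
f_0(0)\ge c^{-2}\exp\Big(-\frac{(c+3/c)^2}{1-c^{-2}}\Big)\ge c^{-2}e^{-c^2-13}.
$$
Set $F_\tau(x)=x^2+\epsilon f_\tau(x)$ and $\Phi_k=\frac1n\sum_iF_{\tau_k}(\rho_i(X_k))$. For $d\ge c$, the function $f_1$ vanishes at every $\rho_i(X_K)$. Hence
$$
\Phi_0\ge e\,\delta_c,\qquad\Phi_K\le\frac Tn\sum_ir_i(L_K)^2+O_c(1/d). \tag{3.2}
$$

*One step.* Let $Q_{b,k}$ be the quantity $Q$ of Lemma 3.2 for the matrix $X_{k-1}$, the function $F_{\tau_k}$ and a vector of band $b$. Then $Q_{b,k}\ge1/2$. Let $q_{b,k}$ be the average of $q_{\tau_k}(\rho_i(X_{k-1}))$ over $i\in\mathcal I_b$, and let $\bar q_k=\frac1d\sum_bq_{b,k}$.

First change $\tau_{k-1}$ to $\tau_k$, noting that $w_k/W=O(h)$. Then apply Lemma 3.2 with $\omega=Q_{b_k,k}^{-1/2}$. We obtain
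$$
\Phi_k-\Phi_{k-1}\ge\frac{2w_k\sqrt{Q_{b_k,k}}-1-\epsilon(1-\epsilon)w_k\bar q_k}{Tn}-O(h^3(1+w_k)). \tag{3.3}
$$
The error terms sum to $O(h)$.

*Averaging over the bands.* For fixed $b$, the number $\sqrt{Q_{b,k}}$ is a Lipschitz function of $\tau_k$ and the $\rho_i(X_{k-1})$. Its total variation in $k$ is therefore $O(1)$. Summation by parts and (3.1) let us replace $\sqrt{Q_{b_k,k}}$ by $\frac1d\sum_b\sqrt{Q_{b,k}}$ in the sum of (3.3), at a cost $O(h)$.

Fix $k$, and let $\ell_b$ be the diameter of the set of positive $\rho_i(X_{k-1})$ with $i\in\mathcal I_b$. Then $\sum_b\ell_b\le c+1$. Let $x$ be any of these values. The band has $d(d-1)$ pairs of equal sign, for which the divided difference of $F_{\tau_k}'$ is $F_{\tau_k}''(x)+O_c(\ell_b)$. It has $d^2$ pairs of opposite sign, for which the divided difference is $F_{\tau_k}'(x)/x+O_c(\ell_b)$. Thus
$$
Q_{b,k}=1+\epsilon q_{b,k}+O_c(\ell_b+1/d).
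$$
Since $2\sqrt{1+y}\ge2+(1-\epsilon)y$ for $0\le y\le\epsilon$, it follows that
$$
\frac2d\sum_b\sqrt{Q_{b,k}}\ge2+\epsilon(1-\epsilon)\bar q_k-O_c(1/d).
$$
Summing (3.3) now gives
$$
\Phi_K-\Phi_0\ge2-\frac K{Tn}-O_c(1/d)-O(h).
$$
Combine this with (3.2). As $e>2$, the claim follows by taking first $d$ and then $T$ large. ∎

*Proof of Theorem 3.1.* Fix a dimension $n_0=2d^2$ for which Lemma 3.4 holds. Split $\mathbb R^n$ into $M=\lfloor n/n_0\rfloor$ coordinate subspaces of dimension $n_0$ and a remainder. The adversary offers the union of the band sets of these subspaces and an orthonormal basis of the remainder. This set is isotropic, and $L_k$ stays block diagonal. A round played in one block only rescales the others.

Suppose that (1.2) holds with $\delta=\delta_c$ at step $k=Tn$. Let $K_a$ and $R^{(a)}$ be the number of rounds and the residual in block $a$. For large $n$,
$$
\frac1M\sum_{a=1}^M\Big(\frac T{n_0}\|R^{(a)}\|_F^2+\frac{K_a}{Tn_0}\Big)\le\frac{(2+\delta_c)n}{Mn_0}<2+2\delta_c .
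$$
Some block has its summand below $2+2\delta_c$. For this block, $K_a\le3Tn_0$ and $\|R^{(a)}\|_2\le c/\sqrt T$. This contradicts Lemma 3.4 once $T$ is large in terms of $c$. ∎

### 3.3. The spectral norm alone

**Theorem 3.5.** *We have $c(\infty)>2$.*

We use two standard facts about free convolution [3]. Let $\nu_{a,s}$ be the free additive convolution of $\frac12(\delta_a+\delta_{-a})$ with the centered semicircle law of variance $s$.

- The measure $\nu_{a,s}$ is symmetric. By the Burgers equation for its Cauchy transform, its moments $M_p=\nu_{a,s}(x^{2p})$ satisfy
$$
\partial_sM_p=p\sum_{i+j=p-1}M_iM_j,\qquad M_p\big|_{s=0}=a^{2p}. \tag{3.4}
$$
- For $s>0$, the right endpoint of its support equals $z+sz/(z^2-a^2)$ for some $z>a$.

*Proof of Theorem 3.5.* Suppose that $c\le3$ is admissible in the definition of $c(\infty)$. Put $\delta_*=2\delta_3$, and let $S$ be a large integer depending only on $\delta_*$. Let $n=2d^2$ and $K=Tn$, with $T$ an integer. We let $d\to\infty$, with $T=T(d)$ growing fast enough that the errors $O(T^{-1/2})$ below tend to zero.

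The adversary plays the band strategy for $K$ rounds. For the next $(S-1)K$ rounds it offers all vectors $n^{-1/2}\sum_i\pm e_i$ in the current eigenbasis. These are also balanced.

Write $STL_{SK}=\sum_kw_ku_ku_k^\top$, and put $h=T^{-1/2}$ and $X_k=h\sum_{l\le k}w_lu_lu_l^\top$. Lemma 3.3 applies with $C=c\sqrt S$. We have $X_K=\theta\sqrt TL_K$ for some $\theta\ge0$. Lemma 3.4, with constant $3$, gives
$$
a^2:=(1+\delta_*)\theta^2\le\frac1n\sum_ir_i(X_K)^2\le9S .
$$

Put $\omega_l=\min(1,w_l)$ and $s_k=\frac1K\sum_{K<l\le k}(2w_l\omega_l-\omega_l^2)$. This sequence is nondecreasing and bounded, with increments $O(h)$. Taking traces gives $\sum_{l>K}w_l=(S-\theta+O(h))K$. Since $2w_l\omega_l-\omega_l^2\ge2w_l-1$, we get
$$
s_{SK}\ge S+1-2\theta-O(h).
$$

Let $m_p(k)=\frac1n\sum_i\rho_i(X_k)^{2p}$. Then $m_p(K)\ge a^{2p}$. The odd moments of the $\rho_i$ vanish, so Lemma 3.2 with $F=x^{2p}$ gives, for $k>K$,
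$$
m_p(k)-m_p(k-1)\ge(s_k-s_{k-1})\Big(p\sum_{i+j=p-1}m_i(k-1)m_j(k-1)-O_{p,S}(1/n)\Big)-O(h^3(1+w_k)).
$$
The right side involves only lower moments, with nonnegative coefficients. Induction on $p$ and comparison with (3.4) show that $m_p(k)\ge\nu_{a,s_k}(x^{2p})-o(1)$, uniformly in $k$.

Pass to a subsequence along which $\theta$ converges and $s_{SK}\to s$. In the limit, $\nu_{a,s}(x^{2p})\le(c^2S)^p$ for every $p$. So the right endpoint of the support of $\nu_{a,s}$ is at most $c\sqrt S$. Also $s\ge S/2$, because $\theta\le3\sqrt S$.

With $v=s/(z^2-a^2)$, the square of that endpoint is
$$
4s+\frac{s(1-v)^2}v+a^2(1+v)^2\ \ge\ 4s+\frac{4sa^2}{s+a^2}.
$$
This inequality is clear for $v\ge1$, and follows from Cauchy–Schwarz for $v\le1$. Consequently
$$
\frac{c^2S}4\ge S+1-2\theta+\frac{a^2}{1+2a^2/S}.
$$
If $\theta\ge38$, the last term is at least $\theta^2/19\ge2\theta$. If $\theta\le38$, it is at least $(1+\delta_*/2)\theta^2$, since $S$ is large. In both cases the right side is at least $S+\delta_*/3$. Hence $c^2\ge4+4\delta_*/(3S)$, and the right side is an absolute constant larger than $4$. ∎

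**Remark 3.6.** Suppose that the adversary always offers the vectors $n^{-1/2}\sum_i\pm e_i$. Then the traceless part of each new term is orthogonal to the current matrix. For $L_k=\sum_lw_lu_lu_l^\top$, it follows that
$$
\|R_k\|_F^2=n\Big(1-\frac1n\sum_lw_l\Big)^2+\Big(1-\frac1n\Big)\sum_lw_l^2\ge\frac{n(n-1)}{n+k-1}.
$$
So the Frobenius constant $1$ of UGA is the best possible online.

## 4. Universal sparsifiers for a fixed isotropic set

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every isotropic set $U\subset\mathbb R^n$, there are vectors $u_l\in U$, weights $z_l\in[0,1]$ and numbers $\gamma_k>0$ such that $L_k=\gamma_k\sum_{l\le k}z_lu_lu_l^\top$ satisfies, for every $k\ge1$,*
$$
\|R_k\|_2\le\Big(2+C(n/k)^{1/20}\Big)\sqrt{\frac nk},\qquad\|R_k\|_F^2\le\Big(1+C(n/k)^{1/80}\Big)\frac{n^2}k .
$$

Such a sequence has the form (1.1). We have not optimized the exponents. The proof maintains barriers for many horizons at once. It uses look-ahead by controlling each barrier on the vectors that will be needed later.

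### 4.1. Rounding under many barriers

The concave terms in the next lemma follow the reservoir idea of Ezeunala and Jiang [5]. Rounding by second-order conditions at a global minimizer is used by Reis and Song [10] and by Friedland [6]. Here we apply these ideas to high powers of quadratic forms of the resolvents, which preserves the leading constant.

Let $\pi$ be a finite measure on $U$ whose support spans $\mathbb R^n$, and let $0<\eta\le1/100$. For $j$ in a finite set, fix integers $q_j\ge2$ and real numbers $\lambda_j$ with $|\lambda_j|\le\eta$. For a tuple $M=(M_j)$ of symmetric matrices, put
$$
\Psi(M)=\sum_j\int(y^\top M_j^{-1}y)^{q_j}\,d\pi(y)
$$
if all $M_j\succ0$, and $\Psi(M)=\infty$ otherwise. This function has closed sublevel sets and is nonincreasing in each $M_j$.

**Lemma 4.2.** *Let $u_1,\dots,u_m\in U$ and $p\in[0,1]^m$ satisfy $\sum_ip_iu_iu_i^\top\preceq BI$. Let $\kappa>0$, and suppose that $\Psi(M)+\kappa nB\le1$. Then there are $z\in[0,1]^m$ and $Z\subset U$, with $\pi(Z)\le(1+\eta)^{-\min_jq_j}$, such that:*

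1. *The matrices $M_j'=M_j+\lambda_j\sum_i(z_i-p_i)u_iu_i^\top+(1+5\eta)\lambda_j^2BI$ satisfy $\Psi(M')\le\Psi(M)+\kappa nB$.*
2. *At most $\sum_jq_j^2\lambda_j^2/(\kappa\eta^2)$ indices $i$ have $0<z_i<1$ and $u_i\notin Z$.*

*Proof.* Put $\Gamma=1+5\eta$ and $\phi_j(t)=\lambda_jt-\Gamma\lambda_j^2t(1-t)$, and let
$$
M_j(z)=M_j+\sum_i\big(\phi_j(z_i)-\phi_j(p_i)\big)u_iu_i^\top .
$$
Choose $z$ to minimize $\Psi(M(z))+\kappa\sum_iz_i(1-z_i)$ on $[0,1]^m$. Comparison with the point $p$ gives $\Psi(M(z))\le\Psi(M)+\kappa nB\le1$. Since $M_j(z)\preceq M_j'$, part 1 follows.

Write $G_j=M_j(z)^{-1}$, $b_j(y)=y^\top G_jy$ and $\Psi_j=\pi(b_j^{q_j})$. Let $Z$ be the set of $y$ with $b_j(y)>1+\eta$ for some $j$. Markov's inequality gives the bound on $\pi(Z)$. Let $N$ be the number of indices in part 2.

On these $N$ coordinates, the Hessian of the objective is positive semidefinite. Half of it equals $P+H^\top H-D$, where $D$ is diagonal and
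$$
P_{il}=\sum_jq_j\phi_j'(z_i)\phi_j'(z_l)(u_i^\top G_ju_l)\int b_j^{q_j-1}(y^\top G_ju_i)(y^\top G_ju_l)\,d\pi,
$$
$$
H_{(j,y),i}=\Big(\tbinom{q_j}2\pi(\{y\})\,b_j(y)^{q_j-2}\Big)^{1/2}\phi_j'(z_i)(y^\top G_ju_i)^2,
$$
$$
D_{ii}=\kappa+\Gamma\sum_jq_j\lambda_j^2\int b_j^{q_j-1}(y^\top G_ju_i)^2\,d\pi .
$$
The matrix $P$ is positive semidefinite. We have $|\phi_j'|\le(1+\Gamma\eta)|\lambda_j|$ on $[0,1]$, and $b_j(u_i)\le1+\eta$. Since $(1+\Gamma\eta)^2(1+\eta)\le(1-\eta)\Gamma$, it follows that $P_{ii}\le(1-\eta)D_{ii}$.

Put $\tilde P=D^{-1/2}PD^{-1/2}$ and $J=HD^{-1/2}$, so that $I\preceq\tilde P+J^\top J$. If $e$ is a unit eigenvector of $J^\top J$ with eigenvalue $\sigma^2$, then $\sigma\ge\min(1,\sigma^2)\ge1-e^\top\tilde Pe$. Summing over an eigenbasis gives
$$
\|J\|_*\ge\eta N .
$$

Let $J_j$ consist of the rows of $J$ with first index $j$. The number $(y^\top G_ju_i)^2$ is the Frobenius inner product of $G_j^{1/2}yy^\top G_j^{1/2}$ and $G_j^{1/2}u_iu_i^\top G_j^{1/2}$. These matrices have norms $b_j(y)$ and $b_j(u_i)$. So $J_j$ is a product of two matrices whose squared Frobenius norms are at most $\binom{q_j}2\Psi_j$ and $2N\lambda_j^2/\kappa$. Using $\sum_j\Psi_j\le1$, we obtain
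$$
\eta N\le\sum_j\|J_j\|_*\le\sqrt{N/\kappa}\,\sum_jq_j|\lambda_j|\sqrt{\Psi_j}\le\sqrt{N/\kappa}\,\Big(\sum_jq_j^2\lambda_j^2\Big)^{1/2}.
$$
This is part 2. ∎

### 4.2. Construction of the sequence

We use the theorem of [2] in the following form. For $0<\epsilon<1$, some nonnegative combination of at most $\lceil n/\epsilon^2\rceil$ matrices $uu^\top$, with $u\in U$, has its spectrum in $[(1-\epsilon)^2,(1+\epsilon)^2]$.

*Proof of Theorem 4.1.* All implied constants are absolute. Fix a large integer $S$. For each $100\le s\le S$, the cited theorem gives $U_s\subset U$ with $|U_s|\le ns^{22}$, and a combination
$$
W_s=\sum_{u\in U_s}p_uuu^\top,\qquad(1-4s^{-11})I\preceq W_s\preceq I .
$$
In particular $0\le p_u\le1$. Let $\pi=\mu+\sum_ss^{-2}\operatorname{Unif}(U_s)$. Its total mass is at most $2$.

*The blocks.* Stage $s$ consists of $20s^{10}$ blocks. Each block lists the terms of $W_s$ exactly $B=s^9$ times. We round the blocks in order by Lemma 4.2, and output the terms with $z_i>0$.

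At the boundary between two blocks, define the following sums over the completed blocks, each taken with its own stage number $s$:
$$
A=\sum z_iu_iu_i^\top,\qquad Y=\sum(z_i-p_i)u_iu_i^\top,\qquad t=\sum B,\qquad V=\sum(1+5/s)B .
$$
In stage $s$ we take $\eta=1/s$ and $\kappa=1/(ns^{21})$. For $s\le j\le S$ we use
$$
\lambda_{\pm j}=\pm j^{-10},\qquad q_{\pm j}=j^2,\qquad M_{\pm j}=\big(1+1/j+j^{-20}V\big)I\pm j^{-10}Y .
$$
These matrices are updated exactly as in Lemma 4.2.

Initially $\Psi\le4\sum_{j\ge100}2^{-j}$. Stage $s$ adds at most $20s^{-2}$, and discarding a barrier only lowers $\Psi$. Thus the hypothesis of the lemma always holds, and $\Psi\le1$ throughout. At all block boundaries of stage $s$,
$$
t=s^{20}+O(s^{19}),\qquad V=s^{20}+O(s^{19}),\qquad\|A-tI-Y\|_2=O(s^9). \tag{4.1}
$$

*Errors at a boundary.* Let $s$ be large, with $s^2\le S$. From $M_{\pm s}\succ0$ we get
$$
\|Y\|_2\le(2+O(1/s))\,s^{10}. \tag{4.2}
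$$
Next take $j=\lceil s^{41/40}\rceil$, $\lambda=j^{-10}$ and $v=1+1/j+\lambda^2V$. Then $\lambda^2s^{20}$ is comparable to $s^{-1/2}$. Since $\pi\ge\mu$ and $\Psi\le1$, Jensen's inequality and isotropy give $\frac1n\operatorname{Tr}(vI\pm\lambda Y)^{-1}\le1$.

Apply Jensen's inequality to the eigenvalues, first for each sign and then for the average of the two signs. This gives $\lambda|\operatorname{Tr}Y|\le n(v-1)$ and $\lambda^2\|Y\|_F^2\le nv(v-1)$. Therefore
$$
|\operatorname{Tr}Y|=O(ns^{10-1/4}),\qquad\|Y\|_F^2\le(1+O(s^{-1/2}))\,ns^{20}. \tag{4.3}
$$

*The number of terms.* In a block of stage $s$, part 2 of Lemma 4.2 allows $O(ns^8)$ fractional coordinates outside $Z$. Since $\pi(Z)\le2^{-s}$, at most $s^{11}2^{-s}|U_s|=O(n)$ coordinates have $u_i\in Z$.

So only $O(ns^{19})$ fractional weights occur up to the end of stage $s$. At a boundary, the number of output terms differs from $\operatorname{Tr}A$ by at most this amount. By (4.1) and (4.2), every position $k$ in stage $s$ therefore satisfies
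$$
k/n=(1+O(1/s))\,s^{20}. \tag{4.4}
$$

*All prefixes.* Let $A_k$ be the sum of the first $k$ output terms. Let $A\preceq A_k\preceq A'$ be the sums at the two ends of its block, and let $t$ belong to $A$. By (4.1) and (4.2),
$$
\|A_k-tI\|_2\le(2+O(1/s))\,s^{10}.
$$
By (4.3), $\operatorname{Tr}(A'-A)=O(ns^{10-1/4})$. Hence
$$
\|A_k-tI\|_F^2-\|A-tI\|_F^2=\operatorname{Tr}\big((A_k-A)(A_k+A-2tI)\big)=O(ns^{20-1/4}).
$$
Together with (4.1) and (4.3), this gives $\|A_k-tI\|_F^2\le(1+O(s^{-1/4}))\,ns^{20}$. Take $\gamma_k=1/t$. By (4.4), both claimed bounds follow, and $\gamma_k\in[n/(2k),2n/k]$.

This covers all $k\ge C_0n$ up to a limit that tends to infinity with $S$, where $C_0$ is absolute. For $k<C_0n$ take $\gamma_k=1/k$. Then $0\preceq L_k\preceq I$, and the bounds hold for a large enough $C$. Finally, each triple $(u_k,z_k,\gamma_k)$ lies in a compact set independent of $S$. A diagonal limit as $S\to\infty$ gives the infinite sequence. ∎

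### 4.3. Spectral sparsification of graphs

**Corollary 4.3.** *Every connected weighted graph $G$ on $n+1$ vertices has one list of weighted edges, with repetitions allowed, with the following property. For every $0<\epsilon<1$, a prefix of length at most $(4+O(\epsilon^{1/10}))\,n/\epsilon^2$, multiplied by one scalar, forms a graph $H$ with*
$$
(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G .
$$

*Proof.* Apply Theorem 4.1 to the normalized vectors $L_G^{-1/2}(e_x-e_y)$ in the range of $L_G$, where $\{x,y\}$ runs over the edges. Take $k=\lceil(4+C'\epsilon^{1/10})n/\epsilon^2\rceil$ with a large absolute constant $C'$. ∎

**Remark 4.4.** Two questions are left open. The first is the value of $c(\infty)$, for which we have shown only $2<c(\infty)\le9$. The second is whether the correction terms in Theorem 4.1 can be removed, so that one sequence matches the bound of [2] exactly at every size.
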